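# Determining the Number of Jumps of Every Magnitude in Regression Curves: Minimax Rates and a Data-Driven Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Methods for determining the number of jumps in a regression curve usually assume that every jump is large enough to be detected. This paper drops that assumption and estimates the number of jumps exceeding each level, or equivalently the sorted list of all jump magnitudes. The design is equally spaced, the continuity part is Hölder smooth of order $\beta\ge1$, and the jumps are bounded and at least $1/K$ apart, where $K\asymp n^\gamma$ and $0<\gamma<1$. Let $\rho_n$ be the usual detection threshold. For independent Gaussian errors and magnitudes clipped at $\rho_n$, the minimax average error of the list has order $\rho_n/\log n$ if $\gamma>(\beta+1)/(2\beta+1)^2$, and order $\rho_n$ under the reverse strict inequality. The faster rate is attained with a data-driven bandwidth, even for an unknown sub-Gaussian error distribution. The procedure needs $K$, a bound on the error tails, and a range for $\beta$ whose lower end satisfies the first inequality. In that regime, the total number of jumps can be estimated with error $o(K)$ if and only if the minimum magnitude is of larger order than $\rho_n/\log n$.

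**Keywords:** Adaptive estimation; Deconvolution; Jump discontinuity; Order-preserved splitting; Phase transition; Wasserstein distance.

## 1 Introduction

Jump regression analysis studies curves that are smooth except at unknown points. A long record may contain many jumps, most of them too weak to be seen individually. This paper asks how accurately one can still determine how many jumps of each size it contains.

Suppose that

$$Y_i=f(i/n)+\varepsilon_i,\quad i=1,\dots,n,\qquad f(t)=f_{\rm C}(t)+\sum_{j=1}^{J^*}\delta_j^*I_{\{t\ge t_j^*\}},\tag{1}$$

where the errors are independent and identically distributed, with mean zero and variance $\sigma^2$. Let $K\asymp n^\gamma$ be an integer, with $0<\gamma<1$, and put $\Delta=1/K$. For $\beta\ge1$ and $L>0$, the class $\mathcal F(\beta,L)$ is defined by three conditions.

- The derivative of $f_{\rm C}$ of order $\lceil\beta\rceil-1$ is Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.
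- $t_{j+1}^*-t_j^*\ge\Delta$ for $0\le j\le J^*$, where $t_0^*=0$ and $t_{J^*+1}^*=1$.
- $0<|\delta_j^*|\le1$ for all $j$.

Most existing methods determine $J^*$ by detecting the jumps one at a time (Qiu, 1994; Xia and Qiu, 2015). The natural scale for this is

$$\rho_n=\max\left\{(\log n/n)^{\beta/(2\beta+1)},\ (K\log n/n)^{1/2}\right\}.$$

Wang, Zou and Qiu (2022) used the order-preserved splitting of Zou et al. (2020) to remove every tuning parameter except the bandwidth. They pointed out that minimum-magnitude conditions are restrictive, and they left the theory of data-driven bandwidths open. For step functions, Verzelen et al. (2023) and Davis and Walther (2026) allow undetectable jumps to be present, but their recovery guarantees concern the detectable ones.

We study a target that includes the undetectable jumps. Let $\theta^*=(\delta_1^*,\dots,\delta_{J^*}^*,0,\dots,0)\in[-1,1]^K$. For $\theta\in[-1,1]^K$, define the counting function

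$$N(x;\theta)=\#\{j:\theta_j>x\}\ \ (x\ge0),\qquad N(x;\theta)=\#\{j:\theta_j<x\}\ \ (x<0),$$

and, for $0<B\le1$, the loss

$$d_B(\theta,\theta')=\frac1K\int_{-B}^B|N(x;\theta)-N(x;\theta')|\,dx.\tag{2}$$

This is a Wasserstein distance. It equals the average absolute difference between the two vectors after they are clipped to $[-B,B]$ and optimally matched, that is, sorted.

Our first contribution is the minimax rate for this problem. For Gaussian errors and $B=\rho_n$, there is a phase transition at

$$\gamma^*(\beta)=\frac{\beta+1}{(2\beta+1)^2}.$$

If $\gamma<\gamma^*(\beta)$, the rate is $\rho_n$, so nothing improves in order on detecting and measuring individual jumps. If $\gamma>\gamma^*(\beta)$, the rate is $\rho_n/\log n$. This is smaller than the error with which a single jump can be measured at a known location, which is at least of order $\rho_n/\sqrt{\log n}$. The critical number of jumps is $n^{2/9}$ for $\beta=1$ and $n^{3/25}$ for $\beta=2$.

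Our second contribution is a data-driven bandwidth that attains the faster rate without knowledge of $\beta$, $L$, $\sigma$ or the error distribution. It requires sub-Gaussian errors with a known tail bound, and a range $[\beta_0,r]$ for $\beta$ with $\gamma>\gamma^*(\beta_0)$.

The closest work in jump regression is Müller and Stadtmüller (1999), who estimated $\sum_j\delta_j^{*2}$ without locating the jumps. For independent normal observations, Jin (2008) and Carpentier and Verzelen (2019) used characteristic functions to count weak nonzero means, and Dedecker and Michel (2013) obtained Wasserstein deconvolution rates. Those three papers involve neither unknown locations nor a nonparametric nuisance, and both features matter here. Even at known locations, balancing a smoothing bias $h^\beta$ against a deconvolution error $(nh\log n)^{-1/2}$ gives only $(n\log n)^{-\beta/(2\beta+1)}$. When $\gamma^*(\beta)<\gamma<1/(2\beta+1)$, this misses the minimax rate by the factor $(\log n)^{1/(2\beta+1)}$.

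Several of our tools are borrowed. Imaginary Gaussian perturbations, and lower bounds from two nearly indistinguishable priors, appear in Lepski et al. (1999). Fitting a sorted vector to estimated functionals follows Han et al. (2018). The bandwidth rule is a version of those of Lepski (1991) and Goldenshluger and Nemirovski (1997).

Section 2 presents the method and its upper bound. Section 3 establishes optimality and treats the total number of jumps. Section 4 concludes. All proofs are in the Supplementary Material, which follows Section 4.

## 2 Estimation of the counting function

Write $\lambda=\log n$, $\iota=\sqrt{-1}$, $\operatorname{sinc}z=(\sin z)/z$ and $\rho(h)=\{\lambda/(nh)\}^{1/2}$.

**Assumption 1** (*Errors*). $\mathbb E\exp(\varepsilon_1^2/b^2)\le2$ for a known constant $b$.

**Assumption 2** (*Smoothness range*). We are given $\beta_0\ge1$ with $\gamma>\gamma^*(\beta_0)$, and an integer $r\ge\beta_0$.

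### 2.1 Proposed method

Let $\nu=\max\{\gamma,1/(2\beta_0+1)\}$. Assumption 2 gives $(\nu-\gamma)/\beta_0<2\gamma-\nu$. Hold $q\xi$ fixed strictly between these two numbers and take the even integer $q$ large. Then $\xi>0$ satisfies

$$\nu+\xi-\beta_0q\xi<\gamma,\qquad \nu+(q+2)\xi<2\gamma,\qquad \xi<1-\nu.\tag{3}$$

Fix also a small constant $\eta>0$. The candidate bandwidths are

$$\mathcal H=\{2^p\min(\Delta,n^{-\nu}):p=0,1,\dots\}\cap(0,\Delta].$$

For $h\in\mathcal H$, put $\omega=\eta^2\lambda/\rho(h)$ and $g(x)=(1-\operatorname{sinc}x)^{q/2}$. We first estimate

$$\Phi_h(s;\theta^*)=\sum_{j=1}^Kg(\omega\theta_j^*)e^{\iota s\omega\theta_j^*},\qquad |s|\le1.$$

This is the Fourier transform of the jump magnitudes, with those below $1/\omega$ damped. Each summand equals $x^qG_s(x)$, where $x=\omega\theta_j^*$ and

$$G_s(z)=e^{\iota sz}g(z)/z^q$$

is entire. We estimate $x^q$ from the short *core* of a moving window and $G_s(x)$ from its two long *flanks*.

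**The core.** Let $R=n^\xi$, $m=\lceil nh/R\rceil$ and $\ell=(r+1)qm$. The core of window $k$ is $\{k+1,\dots,k+\ell\}$. Split it into $q$ order-preserved folds and define

$$A_{k,v}(y)=\frac1m\sum_{i=0}^{m-1}\sum_{p=0}^r(-1)^p\binom rp y_{k+v+q(i+pm)},\qquad W_k(y)=\prod_{v=1}^qA_{k,v}(y).$$

This extends the two-fold product statistic of Wang, Zou and Qiu (2022). A large $q$ makes the mean of $W_k(Y)$ negligible when the core contains no jump. For the unit step $u^\tau_i=I_{\{i\ge\tau\}}$, let $\kappa=\sum_{k=\tau-\ell}^{\tau-2}W_k(u^\tau)$. This number does not depend on $\tau$.

**The flanks.** For a flank length $H\ge\ell/2$, consider

$$D(y)=\sum_{p=1}^Hw_p(y_{k+\ell+p}-y_{k+1-p}),\tag{4}$$

where $w$ is the minimum-norm solution of

$$\sum_{p=1}^Hw_p\{p+(\ell-1)/2\}^a=I_{\{a=0\}},\qquad a=0,\dots,r-1.$$

Thus $D$ is the difference between two one-sided polynomial fits, both evaluated at the center of the core. Let $H_l=\lfloor2^{-l-1}nh\rfloor$, and let $l^*$ be the largest $l$ with $H_l\ge\ell$. Write $D_{k,l}$ for (4) with $H=H_l$, and define

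$$X_k(y,z)=\omega D_{k,0}(y)+\omega\sum_{l=1}^{l^*}z^l\{D_{k,l}(y)-D_{k,l-1}(y)\},$$

$$V_k(y)=\omega\sum_{l=1}^{l^*}2^{-l}|D_{k,l}(y)-D_{k,l-1}(y)|.$$

At $z=1$, $X_k$ uses only the shortest flanks, so it is nearly unbiased but far too noisy. For $|z|\le1/2$ its noise is moderate. We extrapolate from this disc to $z=1$ by setting

$$F_{k,s}(y)=\sum_{p=0}^{\lceil\eta\lambda\rceil}\frac1{p!}\frac{\partial^p}{\partial z^p}G_s\{X_k(y,z)\}\Big|_{z=0}.$$

**Noise correction.** For $1\le i\le n/(r+1)$, let

$$e_i=\binom{2r}{r}^{-1/2}\sum_{p=0}^r(-1)^p\binom rpY_{(r+1)i-p}.$$

Let $\widehat\sigma^2$ be the average of $\min\{e_i^2,n^{(1-\gamma)/2}\}$, rounded to the nearest multiple of $n^{-(1-\gamma)/4}$. With $Z\sim N(0,I_n)$ independent of the data, put

$$U_k(s)=I_{\{V_k(Y)\le\eta\lambda\}}\,\mathbb E_ZF_{k,s}(Y+\iota\widehat\sigma Z),\qquad \widehat\Phi_h(s)=\frac{\omega^q}{\kappa}\sum_{k=H_0}^{n-\ell-H_0}W_k(Y)U_k(s).\tag{5}$$

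The sum runs over all windows, and no jump location is estimated.

### 2.2 Bandwidth selection

Let $\|\Psi\|_*=\int_{-1}^1|\Psi(s)|(|s|+1/n)^{-1}ds$, and define

$$\mathcal C_h=\left\{\theta\in[-1,1]^K:\|\widehat\Phi_h-\Phi_h(\cdot;\theta)\|_*\le Kn^{-\eta/5}\right\}.$$

Select the largest $\widehat h\in\mathcal H$ for which $\bigcap_{h\in\mathcal H,\,h\le\widehat h}\mathcal C_h$ is nonempty. Let $\widehat\theta$ be the lexicographically smallest point of this compact set. If there is no such bandwidth, put $\widehat\theta=0$.

### 2.3 Theoretical justifications

Call $h\in\mathcal H$ *admissible* for $\mathcal F(\beta,L)$ if $Lh^\beta\le\rho(h)$. In both results below, $\eta$ is any sufficiently small constant. The required smallness depends only on $\gamma,\beta_0,r,q,\xi$ and $b$.

**Proposition 1.** *Suppose Assumptions 1–2 hold. In (5), replace $\widehat\sigma^2$ by any nonrandom nonnegative number within $2n^{-(1-\gamma)/4}$ of $\sigma^2$. Then, for all large $n$, all $\beta\in[\beta_0,r]$, all $f\in\mathcal F(\beta,L)$ and all admissible $h$,*

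$$\sup_{|s|\le1}\mathbb E|\widehat\Phi_h(s)-\Phi_h(s;\theta^*)|\le Kn^{-\eta/4}.$$

**Theorem 1.** *Under Assumptions 1–2, there are $c,C>0$ with the following property. For every $L>0$, $n\ge n_0(L)$, $\beta\in[\beta_0,r]$ and $f\in\mathcal F(\beta,L)$, with probability at least $1-n^{-c}$,*

$$d_B(\widehat\theta,\theta^*)\le C\max(1,L)\frac{\rho_n}{\log n}+Bn^{-c}\qquad\text{for all }B\in(0,1].$$

Here $\rho_n$ is computed at the true $\beta$. One estimator serves all clipping levels, and no lower bound on the jump magnitudes is assumed. The proof also shows that, for an admissible $h$, the set $\mathcal C_h$ is a confidence region for $\theta^*$ with coverage at least $1-n^{-c}$. Its $d_B$-diameter is at most $C\rho(h)/\log n+Bn^{-c}$.

## 3 Optimality and the total number of jumps

### 3.1 Reduction to the total number

Let $\mathcal F_\delta$ consist of the members of $\mathcal F(\beta,L)$ whose jumps all satisfy $|\delta_j^*|\ge\delta$. Any estimator $\widetilde\theta$ gives a count $\widetilde J=\#\{j:|\widetilde\theta_j|>\delta/2\}$. For $f\in\mathcal F_\delta$ and $B\ge\delta$,

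$$|\widetilde J-J^*|\le2Kd_\delta(\widetilde\theta,\theta^*)/\delta\le2Kd_B(\widetilde\theta,\theta^*)/\delta.\tag{6}$$

Indeed, after clipping at $\delta$, the true entries lie in $\{-\delta,0,\delta\}$. Each wrongly classified entry therefore costs at least $\delta/2$ in the optimal matching.

### 3.2 Theoretical justifications

In this subsection the errors are $N(0,\sigma^2)$. The constants $\beta\ge1$, $L>0$, $\sigma>0$ and $\gamma\in(0,1)$ are fixed and may be used by the estimators.

**Theorem 2.** *In each of the following cases there is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\widetilde J}\ \sup_{f\in\mathcal F_\delta}\Pr(|\widetilde J-J^*|\ge cK)\ge1/2.$$

*(i) $\delta=A\rho_n/\log n$, for any fixed $A>0$.*

*(ii) $\gamma<\gamma^*(\beta)$ and $\delta=c_0\rho_n$, for a sufficiently small constant $c_0>0$.*

We call $a_n$ the *minimax rate* under $d_B$ if two conditions hold. First, some estimator has loss at most $Ca_n$ with probability tending to one, uniformly over $\mathcal F(\beta,L)$. Second, every estimator has loss at least $ca_n$ with probability at least $1/2-o(1)$ at some member of the class.

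**Theorem 3.** *There is $c>0$ such that, for $\rho_n\le B\le\min(1,n^c\rho_n)$, the minimax rate under $d_B$ is*

$$\begin{cases}\rho_n/\log n,&\gamma>\gamma^*(\beta),\\ \rho_n,&\gamma<\gamma^*(\beta).\end{cases}$$

**Corollary 1.** *Let $\delta=\delta_n\in(0,1]$ be given. If $\gamma>\gamma^*(\beta)$, then $J^*$ can be estimated with error $o_P(K)$, uniformly over $\mathcal F_\delta$, if and only if $\delta\log n/\rho_n\to\infty$. If $\gamma<\gamma^*(\beta)$, this is impossible for $\delta\le c_0\rho_n$. For every $\gamma$ and $\delta\ge C\rho_n$, $J^*$ can be recovered exactly with probability tending to one.*

The two lower bounds have different causes. In case (i), the candidate locations are known, and two distributions of magnitudes are confused. In case (ii), a curve with order $K$ jumps is confused with a continuous curve that has many more small wiggles.

The critical exponent comes from the functions $x_+^z$. They have a jump at the origin when $z=0$, are Hölder of order $\beta$ when $\operatorname{Re}z=\beta$, and are locally square integrable when $\operatorname{Re}z>-1/2$. The proof applies Cauchy's formula in this strip.

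## 4 Concluding Remarks

When jumps are sufficiently numerous, their distribution of magnitudes can be recovered at a resolution finer than the detection threshold by exactly the order $\log n$. Within the range of Assumption 2, choosing the bandwidth from the data costs nothing in rate.

The results are asymptotic. We make no claim about computational cost or performance at moderate sample sizes. The loss is normalized by $K$, so it is most informative when $J^*$ has order $K$. Theorem 1 concerns a new bandwidth rule and does not settle the consistency of the prediction-based rule of Wang, Zou and Qiu (2022). The exact rate at $\gamma=\gamma^*(\beta)$, the case $\beta<1$, and dependent errors are not treated.

## Supplementary Material

Throughout, $n$ is large, and $f$ also denotes the vector $(f(i/n))_i$. Put $\tau_j=\lceil nt_j^*\rceil$.

We use two standard facts about the sub-Gaussian norm (Vershynin, 2018, Chapter 2). For independent centered variables, $\|\sum a_i\zeta_i\|_{\psi_2}^2\le C\sum a_i^2\|\zeta_i\|_{\psi_2}^2$. If $\|X\|_{\psi_2}\le a$, then $\Pr(|X|>t)\le2e^{-t^2/a^2}$ and $\mathbb Ee^{t|X|}\le2e^{t^2a^2/4}$.

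The contrast (4) annihilates polynomials of degree less than $r$. Its weights satisfy $|w_p|\le C/H$ for large $H$. Indeed, after the nodes are divided by $H$, the normalized Gram matrix is a Riemann sum for the Gram matrix of the monomials on a unit subinterval of $[0,2]$. It is therefore uniformly positive definite.

### S1 Proof of Proposition 1

Constants $C$ in this section do not depend on $\eta,\beta,L,h$ or $s$. Powers of $\lambda$ are absorbed into $n^{C\eta}$.

**Step 1: windows and normalization.** We have $h\ge cn^{-\nu}$. By (3), $m\to\infty$ and $\ell\asymp nh/R$. In particular, $\ell\le H_0$ and $\ell+H_0\le n\Delta$.

Call window $k$ *active* for jump $j$ if $k+2\le\tau_j\le k+\ell$, and *idle* if it is active for no jump. By the spacing condition, all $\ell-1$ active windows of each jump occur in (5), and no other jump affects their cores or flanks.

By Taylor's theorem and admissibility, on any interval of length $a\le2h$, the function $f_{\rm C}$ differs from a polynomial of degree less than $r$ by at most

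$$La^\beta\le C\rho(h)(a/h)^{\beta_0}.\tag{7}$$

Next, $|A_{k,v}(u^\tau)|\le2^r$ and $|A_{k,v}(u^\tau)-A_{k,1}(u^\tau)|\le2^r/m$. Hence $\kappa=\sum_kA_{k,1}(u^\tau)^q+O(1)$. If $rqm<\tau-k\le rqm+qm/2$, only the terms with $p=r$ contribute, and $|A_{k,1}(u^\tau)|\ge1/3$. Since $q$ is even,

$$\kappa\ge c\ell\ge cnh/R.\tag{8}$$

**Step 2: bounds for every window.** Drop the subscripts $k$ and $s$. Since $|\operatorname{sinc}z|\le e^{|\operatorname{Im}z|}$ and $1+q/2\le q$, we have $|G(z)|\le Ce^{q|\operatorname{Im}z|}(1+|z|)^{-q}$. Therefore, for real $x$ and complex $w$,

$$|G(x+w)|\le Ce^{2q|w|}(1+|x|)^{-q}.\tag{9}$$

On $\mathbb C^n$, define the seminorm $\|y\|=\omega\sum_{l=0}^{l^*}2^{-l}|D_l(y)|$. It satisfies $\omega|D_0(y)|+V(y)\le2\|y\|$. For real $y$, complex $\zeta$ and $|z|=1/2$,

$$|X(y+\zeta,z)-\omega D_0(y)|\le V(y)+2\|\zeta\|.$$

Cauchy's inequalities on this circle and (9) give

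$$|F(y+\zeta)|\le C2^{\eta\lambda}e^{2qV(y)+4q\|\zeta\|}\{1+\omega|D_0(y)|\}^{-q}.\tag{10}$$

Suppose that $\zeta$ has independent centered complex coordinates with bounded sub-Gaussian norms. Since $\omega=\eta^2(\lambda nh)^{1/2}$, the variable $\omega|D_l(\zeta)|$ has sub-Gaussian norm at most $C\eta^2\lambda^{1/2}2^{l/2}$. By the triangle inequality, $\|\zeta\|$ has sub-Gaussian norm at most $C\eta^2\lambda^{1/2}$. For small $\eta$, it follows that

$$\mathbb Ee^{8q\|\zeta\|}\le n^{C\eta},\qquad \Pr(\|\zeta\|>\eta\lambda/4)\le n^{-2}.\tag{11}$$

Apply (10) with $y=Y$ and $\zeta=\iota\widehat\sigma Z$. Because of the indicator in (5),

$$|U|\le n^{C\eta}\tag{12}$$

for every window, whatever jumps its flanks contain.

**Step 3: the flanks of an active window.** Let $x=\omega\delta_j^*$ and $Q=(1+|x|)^{-q}$. By (7) and $\beta_0\ge1$,

$$|\omega D_l(f)-x|\le C\eta^2\lambda2^{-l},\qquad |\omega D_{l^*}(f)-x|\le C\lambda/R.\tag{13}$$

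The second bound uses $H_{l^*}\le2\ell$. Thus $V(f)\le\eta\lambda/2$ for small $\eta$, and (10) yields

$$|F(f+\zeta)|\le n^{C\eta}e^{4q\|\zeta\|}Q\qquad(\zeta\in\mathbb C^n).\tag{14}$$

Now take $\zeta=\varepsilon+\iota\widehat\sigma Z$. By Jensen's inequality and (11),

$$\mathbb E|U|^2\le\mathbb E|F(f+\zeta)|^2\le n^{C\eta}Q^2.\tag{15}$$

We compare $\mathbb EU$ with $G(x)$ in three stages.

*(a) Removing the indicator.* The event $V(Y)>\eta\lambda$ implies $\|\varepsilon\|>\eta\lambda/4$. By (11), (15) and the Cauchy–Schwarz inequality,

$$|\mathbb EU-\mathbb EF(f+\zeta)|\le n^{C\eta-1}Q.$$

*(b) Removing the noise.* Every coordinate unit vector has seminorm at most

$$C\omega\sum_{l=0}^{l^*}2^{-l}/H_l\le\vartheta:=\lambda^2(nh)^{-1/2}.$$

The function $F$ is entire. By Cauchy's inequality on a circle of radius $1/\vartheta$, its $p$th derivative in one coordinate, for $p\le3$, is at most $C\vartheta^p$ times the right side of (14).

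Let $\zeta^{(i)}$ keep the first $i$ coordinates of $\zeta$ and set the rest to zero. Expand $F(f+\zeta^{(i)})$ to second order in $\zeta_i$. This variable is independent of $\zeta^{(i-1)}$, with $\mathbb E\zeta_i=0$ and $\mathbb E\zeta_i^2=\sigma^2-\widehat\sigma^2$. The remainder is at most

$$n^{C\eta}\vartheta^3|\zeta_i|^3\exp\{4q\|\zeta^{(i-1)}\|+4q\vartheta|\zeta_i|\}Q.$$

At most $nh$ coordinates enter $F$. Summing over them and using (11) gives

$$|\mathbb EF(f+\zeta)-F(f)|\le n^{C\eta}\{|\widehat\sigma^2-\sigma^2|+(nh)^{-1/2}\}Q.$$

*(c) Extrapolation.* On $|z|=3/2$, (13) gives

$$|X(f,z)-x|\le C\eta^2\lambda\sum_{l\ge0}(3/4)^l.$$

By (9), $|G\{X(f,z)\}|\le Cn^{C\eta^2}Q$ on this circle. Bounding the tail of the Taylor series at $z=1$, we obtain

$$|F(f)-G\{X(f,1)\}|\le C(2/3)^{\eta\lambda}n^{C\eta^2}Q\le n^{-\eta/3}Q$$

for small $\eta$, because $\log(3/2)>1/3$. Moreover, $X(f,1)=\omega D_{l^*}(f)$. Hence (9), (13) and Cauchy's inequality give $|G\{X(f,1)\}-G(x)|\le C\lambda R^{-1}Q$.

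Combining the three stages, for small $\eta$,

$$|\mathbb EU-G(x)|\le2n^{-\eta/3}Q.\tag{16}$$

**Step 4: the core.** Put $x=0$ for an idle window. By (7),

$$\omega\mathbb EA_{k,v}(Y)=xA_{k,v}(u^{\tau_j})+O(\lambda R^{-\beta_0}),\qquad \operatorname{Var}\{\omega A_{k,v}(Y)\}\le C\lambda R.$$

The $q$ factors of $W_k(Y)$ and the statistic $U_k$ use disjoint observations, so they are independent. For an active window, (9) and (16) now give

$$\mathbb E\{\omega^qW_k(Y)U_k\}=W_k(u^{\tau_j})x^qG(x)+O(n^{-\eta/3}).$$

For an idle window, (12) bounds the modulus of this expectation by $n^{C\eta}R^{-\beta_0q}$. In both cases, by (15) or (12),

$$\mathbb E|\omega^qW_k(Y)U_k|^2\le n^{C\eta}R^q.$$

**Step 5: summation.** By (8) and the definition of $\kappa$,

$$|\mathbb E\widehat\Phi_h(s)-\Phi_h(s;\theta^*)|\le CKn^{-\eta/3}+n^{\nu+\xi-\beta_0q\xi+C\eta}.$$

Windows more than $2nh$ apart are independent. Therefore

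$$\mathbb E|\widehat\Phi_h(s)-\mathbb E\widehat\Phi_h(s)|^2\le\kappa^{-2}\,n\,(nh)\,n^{C\eta}R^q\le n^{\nu+(q+2)\xi+C\eta}.$$

The strict inequalities (3) complete the proof for small $\eta$. ∎

### S2 Proof of Theorem 1

**Lemma 1.** *For $h\in\mathcal H$, $B\in(0,1]$ and $\theta,\theta'\in[-1,1]^K$,*

$$d_B(\theta,\theta')\le C/\omega+CBK^{-1}\|\Phi_h(\cdot;\theta)-\Phi_h(\cdot;\theta')\|_*.$$

*Proof.* On $[-1,1]$, define $\varphi$ by $\varphi(0)=0$ and

$$\varphi'(x)=\operatorname{sign}(x)\operatorname{sign}\{N(x;\theta)-N(x;\theta')\}I_{\{|x|\le B\}}.$$

Then $Kd_B(\theta,\theta')=\sum_j\{\varphi(\theta_j)-\varphi(\theta_j')\}$ and $|\varphi(x)|\le\min(|x|,B)$. Extend $\varphi$ linearly to zero at $\pm2$, and by zero beyond. It is 1-Lipschitz, and both its $L^1$ norm and its total variation are at most $4B$. Hence its Fourier transform satisfies $|\widehat\varphi(u)|\le8B/(1+|u|)$.

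Let $\Gamma$ be the probability density proportional to $\operatorname{sinc}^4(x/4)$. It has a finite first absolute moment, and $\widehat\Gamma$ vanishes outside $[-1,1]$. Put $\varphi_\omega=\varphi*\{\omega\Gamma(\omega\,\cdot)\}$, so that $|\varphi-\varphi_\omega|\le C/\omega$. On the real line, $g$ is bounded and $|1-g(y)|\le C/|y|$. It follows that

$$|\varphi(x)-g(\omega x)\varphi_\omega(x)|\le C/\omega.$$

By Fourier inversion,

$$\sum_jg(\omega\theta_j)\varphi_\omega(\theta_j)=\frac1{2\pi}\int_{-1}^1\omega\widehat\varphi(\omega s)\widehat\Gamma(s)\Phi_h(s;\theta)\,ds.$$

Since $\omega\le n$, we have $\omega|\widehat\varphi(\omega s)|\le8B/(|s|+1/n)$. Subtracting the same identity for $\theta'$ proves the lemma. ∎

We next control $\widehat\sigma^2$. The variables $e_i$ are independent, and at most $K$ of them involve a jump. These change the truncated average by $O(n^{-(1-\gamma)/2})$. Each remaining $e_i$ has mean $O(L/n)$, variance $\sigma^2$ and a bounded fourth moment. The average before rounding therefore has mean absolute error $O(n^{-(1-\gamma)/2})$.

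By Markov's inequality, with probability $1-O(n^{-(1-\gamma)/4})$, $\widehat\sigma^2$ is one of at most five nonrandom values covered by Proposition 1. For each of these values and each admissible $h$,

$$\mathbb E\|\widehat\Phi_h-\Phi_h(\cdot;\theta^*)\|_*\le C\lambda Kn^{-\eta/4}.$$

Since $|\mathcal H|\le C\lambda$, Markov's inequality and a union bound show that, with probability at least $1-n^{-c}$, $\theta^*\in\mathcal C_h$ for every admissible $h$.

The admissible bandwidths are the members of $\mathcal H$ not exceeding

$$h^*=\min\left[\Delta,\{\lambda/(nL^2)\}^{1/(2\beta+1)}\right].$$

Once $\lambda\ge L^2$, the smallest member of $\mathcal H$ is admissible. The largest admissible bandwidth $h^\circ$ then satisfies $h^\circ\ge h^*/2$, so $\rho(h^\circ)\le\sqrt2\max(1,L)\rho_n$.

On the event above, $\widehat h\ge h^\circ$, and both $\widehat\theta$ and $\theta^*$ lie in $\mathcal C_{h^\circ}$. Lemma 1 gives

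$$d_B(\widehat\theta,\theta^*)\le C\rho(h^\circ)/(\eta^2\lambda)+CBn^{-\eta/5}$$

for all $B\in(0,1]$. ∎

### S3 Proof of Theorem 2(i)

For each part of Theorem 2, it suffices to construct two priors with the following properties. Each gives $\mathcal F_\delta$ probability tending to one. Their laws of $J^*$ concentrate on two intervals separated by a constant multiple of $K$. Their laws of the data have total variation distance tending to zero. An estimator violating the theorem would then give a test whose two error probabilities have a sum bounded below one along a subsequence, which is impossible.

Let $M_0=\lceil3n\Delta\rceil$, $K'=\lfloor n/M_0\rfloor-1\ge K/4$, and $T_k=kM_0/n$ for $1\le k\le K'$. Put $h_n=(\lambda/n)^{1/(2\beta+1)}$. Fix a smooth function $\chi$ with values in $[0,1]$, equal to one for $x\le1/4$ and zero for $x\ge3/4$. Let $\psi_0(x)=\chi(x)I_{\{x\ge0\}}$. This is a unit step plus a smooth function whose derivative is supported in $[0,1]$.

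The next lemma is a dual form of the classical Dolph–Chebyshev extremal property (Dolph, 1946). For a measure, $\|\cdot\|$ denotes the total variation norm.

**Lemma 2.** *For $a,\Omega>0$, there is a signed measure $\mu$ on $\{|x|\ge a\}$ with $\|\mu\|\le\cosh(a\Omega)$ and $\widehat\mu=1$ on $[-\Omega,\Omega]$.*

*Proof.* For $|s|\le\Omega$, integrate

$$\frac{\cos\{s(a^2+y^2)^{1/2}\}}{(a^2+y^2)\sin(\Omega y)}$$

over the circles $|y|=(k+1/2)\pi/\Omega$. The numerator is entire, with modulus at most $e^{\Omega(|\operatorname{Im}y|+a)}$. On these circles $|\sin(\Omega y)|\ge ce^{\Omega|\operatorname{Im}y|}$, so the integrals tend to zero as $k\to\infty$.

Put $u=a\Omega$ and $x_k=(a^2+k^2\pi^2/\Omega^2)^{1/2}$. Summing the residues gives

$$\sum_{k\in\mathbb Z}c_k\cos(sx_k)=1,\qquad c_k=\frac{(-1)^ku\sinh u}{u^2+k^2\pi^2}.$$

The partial fraction expansion of $\coth u$ gives $\sum|c_k|=\cosh u$. Place mass $c_k/2$ at each of $\pm x_k$. ∎

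If $\gamma\ge1/(2\beta+1)$, let $P(t)=I_{\{0\le t<\Delta\}}$. Otherwise, let $P(t)=\psi_0\{t/(C_1h_n)\}$, where $C_1$ is a large constant. Put $s_n=\sigma\{\sum_{i\ge0}P(i/n)^2\}^{-1/2}$, which has order $\rho_n/\sqrt\lambda$ in both cases. Consider

$$f(t)=s_n\sum_{k=1}^{K'}v_kP(t-T_k).$$

The sufficient statistics are independent $N(v_k,1)$ variables. In particular, one magnitude cannot be estimated with error of smaller order than $s_n$, as stated in Section 1.

Let $p=\lceil\lambda\rceil$, and suppose that all $|v_k|\le e^2\sqrt p$. Then $f\in\mathcal F(\beta,L)$. Indeed, its jumps are $O(\rho_n)$ and properly spaced. Its continuity part is zero in the first case, and has Hölder constant at most $CC_1^{-\beta-1/2}\le L$ in the second.

Apply Lemma 2 with $a=\delta/s_n$ and $\Omega=4\sqrt p$. The product $a\Omega$ is bounded by a constant depending on $A$. Let $\mathsf d_0$ be the unit mass at zero, and define

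$$\mu_0(dx)=\operatorname{sinc}^p(x/\sqrt p)\,(\mathsf d_0-\mu)(dx).$$

The multiplier is the characteristic function of a distribution on $[-\sqrt p,\sqrt p]$. Hence $\widehat\mu_0=0$ on $[-3\sqrt p,3\sqrt p]$. Moreover,

$$\mu_0(\mathbb R)=0,\quad \mu_0(\{0\})=1,\quad \|\mu_0\|\le C,\quad \int|x|\,d|\mu_0|\le C\sqrt p,\quad |\mu_0|(|x|>e^2\sqrt p)\le Cn^{-2}.$$

Let $\pi_+$ and $\pi_-$ be the positive and negative parts of $\mu_0$, divided by their common mass, which lies in $[1,C]$. Draw the $v_k$ independently from $\pi_+$ or from $\pi_-$. Both priors give $\mathcal F_\delta$ probability tending to one. Since $\pi_+(\{0\})\ge1/C$ and $\pi_-(\{0\})=0$, the law of large numbers gives the required separation of $J^*$.

Finally, let $\phi$ be the standard normal density. The Cauchy–Schwarz inequality and Plancherel's theorem give

$$\|\mu_0*\phi\|_1^2\le\pi\int(1+x^2)(\mu_0*\phi)^2dx\le Cp\int_{|s|>3\sqrt p}(1+s^2)e^{-s^2}ds\le n^{-8}.$$

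The two laws of the data are thus within total variation distance $K'n^{-4}\to0$. ∎

### S4 Proof of Theorem 2(ii)

Here $\rho_n=h_n^\beta$. Let $m_0=\lceil nh_n\rceil$ and $M=\lfloor n\Delta/m_0\rfloor=n^{1/(2\beta+1)-\gamma+o(1)}$. The condition $\gamma<\gamma^*(\beta)$ allows us to fix $\epsilon>0$ so that

$$Kn^{2\epsilon}M^{-1-1/\beta}\to0,\qquad n^\epsilon M^{-1/\beta}\to0.\tag{17}$$

Starting from each point $T_k-1/(2n)$, lay down a *block* of $M$ adjacent *slots* of length $m_0/n$. Rescale each slot to $[0,1]$. Its design points become $x_i=(i-1/2)/m_0$, for $1\le i\le m_0$.

Let $\mathcal S$ be the set of real functions on $\mathbb R$, supported in $[0,1]$, whose Hölder constant of order $\beta$ is at most $L\rho_n/2$. Fill each slot with a member of $\mathcal S$ or with $\delta\psi_0$, using the latter at most once per block. For small $c_0$, the resulting curve lies in $\mathcal F_\delta$. This is because each slot contributes a continuity part with Hölder constant at most $L/2$, and the derivatives of these parts have nonoverlapping supports.

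For a possibly complex function $u$, define

$$\Lambda(u)=\exp\left\{\sigma^{-2}\sum_i\left(u(x_i)y_i-u(x_i)^2/2\right)\right\},\qquad |u|^2=\sigma^{-2}\sum_i|u(x_i)|^2.$$

Regard $\Lambda(u)$ as an element of $L^2$ under $y\sim N(0,\sigma^2I)$. It is holomorphic in the values $u(x_i)$, has mean one, and satisfies $\|\Lambda(u)\|_2^2=e^{|u|^2}$. For real $u$, it is the likelihood ratio of one slot.

**Lemma 3.** *For small $c_0$, there is a signed measure $\mu$ on $\mathcal S$ with $\mu(\mathcal S)=1$, $\|\mu\|\le M/4$ and*

$$\left\|\Lambda(\delta\psi_0)-\int\Lambda\,d\mu\right\|_2^2\le n^\epsilon M^{-1/\beta}.$$

*Moreover, $\|\Lambda(u)\|_2^2\le n^\epsilon$ for $u=\delta\psi_0$ and for $|\mu|$-almost every $u$.*

*Proof.* Fix $\alpha<1/2$ close to $1/2$ and a small $\epsilon_1>0$. For complex $z$, let $\psi_z(x)=x^z\chi(x)$ for $x>0$, and let it vanish for $x<0$. We need two bounds.

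If $\operatorname{Re}z=\beta$, the derivative of $\psi_z$ of order $\lceil\beta\rceil$ is bounded by $C(1+|z|)^{\lceil\beta\rceil}x^{\beta-\lceil\beta\rceil}$. All lower derivatives tend to zero at the origin. By integration, $\psi_z$ has Hölder constant at most $C(1+|z|)^{\lceil\beta\rceil}$.

If $\operatorname{Re}z\ge-\alpha$, then $\sum_i|\psi_z(x_i)|^2\le m_0/(1-2\alpha)$. Since $m_0\rho_n^2\le2\lambda$,

$$|\delta\psi_z|^2\le C_\alpha c_0^2\lambda.\tag{18}$$

In particular, $\|\Lambda(\delta\psi_z)\|_2\le n^{\epsilon_1}$ for small $c_0$.

Define $S>0$ by $S^\beta=Mn^{-\epsilon_1(\beta^2+4)}$. Cauchy's formula, with both lines oriented upward, gives

$$\Lambda(\delta\psi_0)=\frac1{2\pi\iota}\left(\int_{\operatorname{Re}z=\beta}-\int_{\operatorname{Re}z=-\alpha}\right)\Lambda(\delta\psi_z)S^zn^{\epsilon_1z^2}\frac{dz}z.$$

The second integral has norm at most $CS^{-\alpha}n^{2\epsilon_1}$. The part of the first with $|\operatorname{Im}z|>(3/\epsilon_1)^{1/2}$ has norm at most $1/n$. On the remaining segment, the scalar weight has total variation at most $CMn^{-4\epsilon_1}$.

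We now replace the complex functions on this segment by real ones. Put

$$u_{z,t}=\delta(\operatorname{Re}\psi_z+t\operatorname{Im}\psi_z).$$

Then $u_{z,\iota}=\delta\psi_z$ and $|u_{z,t}|\le(1+|t|)|\delta\psi_z|$. For small $c_0$, we have $u_{z,t}\in\mathcal S$ for all $t\in[0,1]$.

Interpolate $t\mapsto\Lambda(u_{z,t})$ at $0,1/d,\dots,1$, where $d=\lceil\epsilon_1\lambda\rceil$, and evaluate the interpolant at $\iota$. The absolute values of the Lagrange coefficients sum to at most

$$(2\sqrt2\,d)^d/d!\le8^d\le n^{3\epsilon_1}.$$

By Hermite's contour formula on $|t|=\varrho\ge3$, the interpolation error has norm at most

$$2\left(\frac{\sqrt2}{\varrho-1}\right)^{d+1}\exp\{(1+\varrho)^2C_\alpha c_0^2\lambda/2\}.$$

This is at most $n^{-2}$ if we first take $\varrho$ large and then $c_0$ small.

Substitute the interpolant into the integral and take real parts. This gives a signed measure $\mu$ on $\mathcal S$ with $\|\mu\|\le CMn^{-\epsilon_1}$ and approximation error

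$$\mathcal E\le CS^{-\alpha}n^{2\epsilon_1}+2/n.$$

Since $M\le n$, we have $4\mathcal E^2\le n^\epsilon M^{-1/\beta}$ when $\alpha$ is close enough to $1/2$ and $\epsilon_1$ is small enough.

Taking means shows that $|\mu(\mathcal S)-1|\le\mathcal E$, which tends to zero by (17). Add an atom at the zero function to make the total mass one. This at most doubles the error and leaves $\|\mu\|\le M/4$. The last assertion follows from (18) for small $c_0$. ∎

Let $\pi=(\mathsf d_0+|\mu|/\|\mu\|)/2$, where $\mathsf d_0$ is now the unit mass at the zero function. Since $\|\mu\|\le M/4$,

$$\pi_0=(1-1/M)\pi+\mu/M$$

is a probability measure. Under the first prior, fill all slots independently from $\pi_0$, so that $J^*=0$. Under the second, independently in each block, place $\delta\psi_0$ in one uniformly chosen slot and fill the others independently from $\pi$. Then $J^*=K'$.

Write $\Lambda_0=\int\Lambda\,d\pi\ge1/2$ and $\Lambda_1=\Lambda(\delta\psi_0)$. We compare both laws of the data with the law under which the slots are independent, each with likelihood ratio

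$$\bar\Lambda=(1-1/M)\Lambda_0+\Lambda_1/M\ge1/4.$$

Under the first prior, the likelihood ratio of a slot differs from $\bar\Lambda$ by $(\int\Lambda\,d\mu-\Lambda_1)/M$. By Lemma 3, its chi-squared divergence from the comparison law is at most $4n^\epsilon M^{-2-1/\beta}$. The sum over all $K'M$ slots tends to zero by (17).

For the second prior, let $\Xi_j$ be the value of $(\Lambda_1-\Lambda_0)/\bar\Lambda$ in slot $j$ of a block. Under the comparison law, these variables are independent and centered, with variance $v\le16n^\epsilon$. The likelihood ratio of the block relative to that law is

$$\frac1M\sum_{i=1}^M\left\{1+\left(1-\frac1M\right)\Xi_i\right\}\prod_{j\ne i}\left(1-\frac{\Xi_j}M\right)=\sum_{E\subseteq\{1,\dots,M\}}(1-|E|)\left(-\frac1M\right)^{|E|}\prod_{j\in E}\Xi_j.$$

By orthogonality and $v/M\to0$, its chi-squared divergence is

$$\sum_{a=2}^M\binom Ma(a-1)^2(v/M^2)^a\le Cv^2/M^2.$$

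Since $\beta\ge1$, the sum over the $K'$ blocks also tends to zero by (17).

One plus the chi-squared divergence is multiplicative over independent components. Both laws therefore approach the comparison law in total variation, which completes the proof. ∎

### S5 Proofs of Theorem 3 and Corollary 1

We first show that the rate $\rho_n$ is attainable for every $\gamma$. Take $r=\lceil\beta\rceil$ and $H=\lfloor n\min(\Delta,h_n)/8\rfloor$. Consider all contrasts (4) that fit within the sample and have flank length $H$ and core length $2\le\ell\le2H$. There are at most $n^2$ of them. With probability tending to one, $|D(\varepsilon)|\le C\rho_n$ for all of them.

Choose $\widetilde f\in\mathcal F(\beta,L)$ to minimize $\max_D|D(Y-\widetilde f)|$ to within $\rho_n$. On the event above, $|D(f-\widetilde f)|\le C\rho_n$ for every $D$. Each continuity part contributes only $O(\rho_n)$ to any contrast.

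Pair a jump of $f$ with a jump of $\widetilde f$ if their indices differ by at most $H+1$. By the spacing condition, each jump belongs to at most one pair.

- For a pair at indices $\tau\le\tau'$, use the core $\{\tau-1,\dots,\tau'\}$. No other jump affects this contrast, so the two magnitudes differ by at most $C\rho_n$.
- For an unpaired jump at index $\tau$, use the core $\{\tau-1,\tau\}$. No other jump affects this contrast, so its magnitude is at most $C\rho_n$.

The magnitude vector $\widetilde\theta$ of $\widetilde f$ therefore satisfies $d_B(\widetilde\theta,\theta^*)\le C\rho_n$ for every $B$. If $f\in\mathcal F_\delta$ and $\delta$ exceeds a large multiple of $\rho_n$, then thresholding $\widetilde\theta$ at $\delta/2$ recovers $J^*$ exactly.

If $\gamma>\gamma^*(\beta)$, apply Theorem 1 with $\beta_0=\beta$ and $r=\lceil\beta\rceil$. For $B\le n^{c/2}\rho_n$, its bound is $O(\rho_n/\log n)$. The matching lower bounds in both regimes follow from Theorem 2 and (6). This proves Theorem 3.

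For Corollary 1 with $\gamma>\gamma^*(\beta)$, Theorem 1 with $B=\delta$ and (6) give

$$\frac{|\widehat J-J^*|}{K}\le\frac{C\rho_n}{\delta\log n}+2n^{-c}$$

with probability tending to one, where $\widehat J=\#\{j:|\widehat\theta_j|>\delta/2\}$. This proves sufficiency. The classes $\mathcal F_\delta$ grow as $\delta$ decreases. Necessity therefore follows from Theorem 2(i), applied along a subsequence on which $\delta\log n/\rho_n$ is bounded. The remaining assertions follow from Theorem 2(ii) and the exact recovery just proved. ∎
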